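# Classification with unknown self-masking: near-minimax rates for LDA with known covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Gaussian classes in dimension $d$ share a known covariance matrix $\Sigma$, and values are missing both in the $n$ training inputs and in the test input. For coordinates deleted independently and completely at random, Reyero Lobo (2023) obtained an excess risk of order $\sqrt{\rho d/n}$ for large $n$, where $\rho$ is a condition number of $\Sigma$. We extend this guarantee to unknown mechanisms that are missing not at random.

A single classifier has excess risk $O(\log n\,\sqrt{D/n})$, where $D=\sum_j\sqrt{V_j}\le d\sqrt\rho$ and the $V_j$ are the variance inflation factors of $\Sigma$. This holds for all label-free missing-at-random mechanisms, for all label-free self-masking mechanisms with arbitrary measurable masking functions, and for censoring outside class-dependent intervals. No identifiability condition is needed.

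We also prove a lower bound. For $d\ge2$, in the worst case over covariances with all $V_j\le V$, the minimax excess risk under self-masking is $\min\{1,V^{1/4}\sqrt{d/n}\}$ up to logarithmic factors. For unknown $\Sigma$ we give an upper bound only. The classifiers use exhaustive search, so the results are statistical rather than computational.

**Keywords:** missing values, linear discriminant analysis (LDA), missing not at random (MNAR), self-masking, minimax excess risk.

**Notations.** Throughout, $n\ge3$ and $[d]=\{1,\dots,d\}$. The symbols $\lesssim$ and $\gtrsim$ hide positive universal constants, and $\wedge,\vee$ stand for minimum and maximum. We write $x_J=(x_j)_{j\in J}$ and $x_{-j}=x_{[d]\setminus\{j\}}$. The densities of $\mathcal N(0,s^2)$ and $\mathcal N(0,\Sigma)$ are $\varphi_s$ and $\varphi_\Sigma$, with $\varphi=\varphi_1$. Convolution is denoted by $*$, and $\operatorname{sign}(0)=1$. Empty products equal $1$, and integrating over no variable leaves a function unchanged.

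## 1 Preliminaries on supervised classification

### 1.1 Risk

Let $X\in\mathbb R^d$ be an input, $Y\in\{-1,1\}$ its label, and $M\in\{0,1\}^d$ its missing pattern, with $M_j=1$ when $X_j$ is hidden. For a pattern $m$, we abbreviate the observed and missing index sets by $O=\mathrm{obs}(m)$ and $S=\mathrm{mis}(m)$.

A classifier $h$ only sees $Z=(M,X_{\mathrm{obs}(M)})$, and its risk is $L(h)=\mathbb P(h(Z)\ne Y)$. The training set consists of $n$ independent copies of $(Z,Y)$. For a trained classifier, $\mathbb EL(\widehat h)$ averages over this set.

Let $p_k(m,x_O)$ be the density of $Z$ on the event $\{Y=k\}$, and write $\int f\,dz=\sum_m\int f(m,x_O)\,dx_O$. The rule $h^\star=\operatorname{sign}(p_1-p_{-1})$ minimizes the risk, and

$$L(h)-L(h^\star)=\int|p_1-p_{-1}|\,\mathbb 1_{h\ne h^\star}\,dz. \tag{1}$$

### 1.2 Gaussian classes

**Assumption 1 (LDA).** For $k\in\{-1,1\}$, $\mathbb P(Y=k)=\pi_k>0$ and $X\mid Y=k\sim\mathcal N(\mu_k,\Sigma)$, with $\Sigma$ positive definite.

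The means and the class proportions are unknown and unrestricted. Except in Section 3.5, $\Sigma$ is known. Set

$$\sigma_j^2=\Sigma_{jj},\qquad \tau_j^2=\frac1{(\Sigma^{-1})_{jj}},\qquad V_j=\frac{\sigma_j^2}{\tau_j^2},\qquad D=\sum_{j=1}^d\sqrt{V_j},\qquad \rho=\frac{\max_j\Sigma_{jj}}{\lambda_{\min}(\Sigma)}.$$

Within a class, $\tau_j^2$ is the variance of $X_j$ given $X_{-j}$, so $V_j$ is the usual *variance inflation factor*. We have $1\le V_j\le\rho$, hence $d\le D\le d\sqrt\rho$. Unlike $\rho$, the quantity $D$ does not depend on the units of the coordinates.

## 2 Prediction with missing inputs

**Setting.** We use the terminology of Rubin (1976) and consider three kinds of mechanisms.

**Assumption 2 (Missing at random, MAR).** $\mathbb P(M=m\mid X=x,Y=k)=a_m(x_O)$ for some measurable functions $a_m$.

Constant functions $a_m$ give data missing completely at random (MCAR).

**Assumption 3 (Self-masking).** For some measurable functions $q_j:\mathbb R\to[0,1]$,
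$$\mathbb P(M=m\mid X=x,Y=k)=\prod_{j\in S}q_j(x_j)\prod_{j\in O}\big(1-q_j(x_j)\big).$$

The functions $q_j$ do not depend on the label. They need not be smooth, monotone, or bounded away from $0$ and $1$.

**Assumption 4 (Extreme self-masking).** There are intervals $I_{k,j}\ne\mathbb R$ such that $M_j=0$ if and only if $X_j\in I_{Y,j}$.

### 2.1 (MCAR) Pattern-by-pattern LDA

Our starting point is Theorem 3.12 of Reyero Lobo (2023), published as Theorem 5.6 of Reyero Lobo et al. (2025). It assumes balanced classes, a known $\Sigma$, and MCAR data with independent Bernoulli$(\eta)$ indicators $M_j$. Let $\widehat h_{\rm LDA}$ plug the observed empirical means into the LDA rule of each pattern. Then

$$\mathbb EL(\widehat h_{\rm LDA})-L(h^\star)\le\frac2{\sqrt{2\pi}}\left(\Big(\frac{1+\eta}2\Big)^n\frac{\|\mu\|_\infty^2\,d(1-\eta)}{\lambda_{\min}(\Sigma)}+\frac{4\rho d}n\right)^{1/2}, \tag{2}$$

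where $\|\mu\|_\infty=\max_{k,j}|\mu_{k,j}|$. Minimax rates with incomplete training data are given by Cai and Zhang (2019) for sparse LDA and by Sell et al. (2024) for nonparametric classes. In both works the test input is complete.

### 2.2 (MNAR) Related works

Reyero Lobo (2023) studies two MNAR settings. For Gaussian pattern mixtures, the bound is a sum over patterns, as in Ayme et al. (2022), and may require exponentially many observations. Under Assumption 4, a mode estimator of the means is analyzed at rate $(\log n/n)^{1/4}$, and the resulting classifier is proposed without a risk bound.

In regression, Le Morvan et al. (2020) compute the Bayes predictor when the $q_j$ have a Gaussian shape. Le Morvan et al. (2021) prove consistency of impute-then-regress under general mechanisms, without rates.

Other works aim at recovering the parameters. Bhattacharyya et al. (2025) learn a self-censored Gaussian when the censoring sets are known and each pair of coordinates is observed often enough. Caramanis et al. (2026) show that an unrestricted MNAR component can make accurate mean estimation require exponentially many observations.

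## 3 Contributions to classification with NA

### 3.1 Introduction

Under self-masking, the argument behind (2) fails for three reasons. Observed averages are biased, the means need not be identifiable, and the Bayes rule on a given pattern is generally nonlinear.

We therefore approximate the Bayes rule without trying to recover the parameters. The key observation is that the rule depends on the masking function of coordinate $j$ only after Gaussian smoothing at scale $\tau_j$. This coordinate varies on the scale $\sigma_j$, so up to logarithms only $\sigma_j/\tau_j=\sqrt{V_j}$ features of the masking function matter. Section 3.3 turns this into an upper bound. Section 3.4 shows that all these features can be needed, for all coordinates at once.

### 3.2 Setting

One condition covers the three mechanisms above.

**Assumption 5 (Factorized mechanism).** There are measurable functions $a_m\ge0$, intervals $I_{k,j}\subseteq\mathbb R$, and measurable functions $g_{k,j}:\mathbb R\to[0,1]$ with $\sup g_{k,j}=1$, such that for all $m,x,k$,
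$$\mathbb P(M=m\mid X=x,Y=k)=a_m(x_O)\prod_{j\in O}\mathbb 1_{x_j\in I_{k,j}}\prod_{j\in S}g_{k,j}(x_j).$$

**Example 3.1.** Each of Assumptions 2, 3 and 4 implies Assumption 5.

- Under Assumption 2, take $I_{k,j}=\mathbb R$ and $g_{k,j}=1$.
- Under Assumption 3, let $\bar q_j=\sup q_j$. Take $I_{k,j}=\mathbb R$, $g_{k,j}=q_j/\bar q_j$ (or $1$ if $\bar q_j=0$), and $a_m=\prod_{j\in O}(1-q_j(x_j))\prod_{j\in S}\bar q_j$.
- Under Assumption 4, take $a_m=1$ and $g_{k,j}=1-\mathbb 1_{I_{k,j}}$.

Assumption 5 also holds when mechanisms of these kinds act independently on disjoint blocks of coordinates.

For a tuple $\gamma=(\gamma_1,\dots,\gamma_d)$ of bounded measurable functions, define
$$F_\gamma(m,y_O)=\int\varphi_\Sigma(y)\prod_{j\in S}\gamma_j(y_j)\,dy_S .$$

**Proposition 3.2 (Pattern-by-pattern Bayes classifier).** *Under Assumptions 1 and 5, let $\gamma^\star_{k,j}=g_{k,j}(\mu_{k,j}+\cdot)$. Then $p_k=a_m\zeta_k^\star$, where*
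$$\zeta^\star_k(m,x_O)=\pi_k\prod_{j\in O}\mathbb 1_{x_j\in I_{k,j}}\;F_{\gamma_k^\star}(m,x_O-\mu_{k,O}).$$
*In particular, $\operatorname{sign}(\zeta_1^\star-\zeta_{-1}^\star)$ attains the Bayes risk.*

*Proof.* Integrate the joint density of $(X,M,Y)$ over $x_S$ and substitute $y=x-\mu_k$. The factor $a_m\ge0$ is common to both classes, so (1) gives the second claim. □

The $2^d$ unknown functions $a_m$ thus never have to be estimated.

### 3.3 LDA estimation under an unknown mechanism

**Estimation.** Let $N=\lfloor n/2\rfloor$ and $R=2\sqrt{\log n}$, and define the grids
$$\mathcal T_j=\frac{\tau_j}{n^2}\mathbb Z\cap[-R\sigma_j,R\sigma_j].$$

*Step 1: observed ranges.* Using the first $N$ observations, let $\widehat I_{k,j}$ be the convex hull of the observed values of coordinate $j$ in class $k$. Let $c_{k,j}$ be its left endpoint, or $0$ if it is empty. On the same observations, train any reference classifier $\widehat h_0$, for instance $\widehat h_{\rm LDA}$.

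*Step 2: dictionary.* A parameter $\theta$ consists of:

- weights $w_1\in\{0,1/n,\dots,1\}$ and $w_{-1}=1-w_1$;
- for each $(k,j)$, a center $\nu_{k,j}\in c_{k,j}+\mathcal T_j$;
- for each $(k,j)$, a list of $\ell_{k,j}\ge1$ closed intervals, possibly degenerate, with endpoints in $\mathcal T_j$.

Let $\gamma_{k,j}$ be the indicator of the union of these intervals. Set $h_\theta=\operatorname{sign}(\zeta_1^\theta-\zeta_{-1}^\theta)$, where
$$\zeta_k^\theta(m,x_O)=w_k\prod_{j\in O}\mathbb 1_{x_j\in\widehat I_{k,j}}\;F_{\gamma_k}(m,x_O-\nu_{k,O}).$$
Give $\theta$ the code length
$$H(\theta)=\log(2n+2)+4\sum_{k,j}\ell_{k,j}\log|\mathcal T_j|.$$
Add $\widehat h_0$ to the dictionary with code length $\log2$.

*Step 3: selection.* Let $\widehat L$ be the empirical risk on the next $N$ observations. The classifier $\widehat h$ is an element of the dictionary minimizing
$$\sqrt{\widehat L(h_\theta)}+\sqrt{H(\theta)/N}. \tag{3}$$

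This procedure adapts to simple mechanisms. Say that a function has $r$ *cut-offs* if it is $\{0,1\}$-valued and locally constant outside a set of at most $r$ points. Let $r_j$ be the least $r$ such that both $g_{1,j}$ and $g_{-1,j}$ have $r$ cut-offs, with $r_j=\infty$ if there is none. Define
$$\Lambda=\log(nD),\qquad \mathfrak C=\sum_{j=1}^d\Big[(1+r_j)\wedge\big(\sqrt{V_j}\,\Lambda\big)\Big].$$

**Theorem 3.3 (Excess risk under an unknown mechanism).** *Under Assumptions 1 and 5, with $\Sigma$ known,*
$$\sqrt{\mathbb EL(\widehat h)}-\sqrt{L(h^\star)}\lesssim\sqrt{\frac{\mathfrak C\Lambda}{n}}. \tag{4}$$
*Consequently,*
$$\mathbb EL(\widehat h)-L(h^\star)\lesssim\sqrt{L(h^\star)\frac{D\log^2n}{n}}+\frac{D\log^2 n}{n} \tag{5}$$
*and*
$$\mathbb EL(\widehat h)-L(h^\star)\lesssim\log n\,\sqrt{\frac Dn}\le\rho^{1/4}\log n\,\sqrt{\frac dn}. \tag{6}$$
*In addition, $\mathbb EL(\widehat h)-\mathbb EL(\widehat h_0)\lesssim n^{-1/2}$.*

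*Proof.* See Appendix C.1. □

Compared with (2), the bound (6) holds for a nonparametric family of MNAR mechanisms and for unbalanced classes. It depends neither on the size of the means nor on the probabilities of observation. It replaces $\rho^{1/2}$ by at most $\rho^{1/4}$, at the price of a factor $\log n$. The bound (5) gives a fast rate when the Bayes risk is small.

The logarithm need not be paid in the setting of (2). With $\widehat h_0=\widehat h_{\rm LDA}$, the last claim shows that $\widehat h$ also satisfies (2) at sample size $N$, up to an additive $O(n^{-1/2})$.

Under Assumption 4 we have $r_j\le2$, so $\mathfrak C\le3d$. Inequality (4) then gives a risk bound for the extreme self-masking model of Reyero Lobo (2023).

**Corollary 3.4 (Extreme self-masking).** *Under Assumptions 1 and 4, with $\Sigma$ known and the intervals unknown,*
$$\mathbb EL(\widehat h)-L(h^\star)\lesssim\sqrt{\frac{d\log(nD)}n}.$$

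The intervals are not required to contain the means.

**Related works (proof techniques).** Several ingredients are classical:

- Step 1 is the tightest-fit rule of Blumer et al. (1989).
- Step 3 combines code-length penalties (Barron, 1991) with a square-root binomial inequality (Okamoto, 1959).
- Approximating Gaussian convolutions by matching moments comes from the study of normal mixtures (Ghosal and van der Vaart, 2001; Zhang, 2009).
- Matching the moments of a bounded function by a union of intervals goes back to Markov (see Krein and Nudelman, 1977).

The step specific to missing data is the combination of Lemmas B.1 and C.1. It controls the error over all $2^d$ patterns through the $d$ conditional variances alone.

### 3.4 Characterizing the cost of self-masking

The next result uses the hypercube method of Assouad (1983), in the form customary for classification (see Audibert and Tsybakov, 2007).

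**Theorem 3.5 (Lower bound).** *Let $d\ge2$, and let $s_1,\dots,s_d\ge16+\sqrt{\log n}$ satisfy $\max_js_j^2\le\frac12\sum_is_i^2$. There is a balanced LDA model with $s_j^2/2\le V_j\le s_j^2+1$ for all $j$ such that every learning rule $\widetilde h$, even one knowing $\mu_1,\mu_{-1}$ and $\Sigma$, satisfies*
$$\sup_{q_1,\dots,q_d}\Big(\mathbb EL(\widetilde h)-L(h^\star)\Big)\gtrsim1\wedge\sqrt{\frac Dn}.$$
*The supremum is over mechanisms satisfying Assumption 3 with at most one missing entry per observation on average.*

*Proof.* See Appendix C.2. □

In this construction, the Bayes rule on the pattern where only $j$ is missing can change sign of order $\sqrt{V_j}$ times along a single direction.

The theorem also shows that the dependence on conditioning cannot be removed under self-masking. Even for $d=2$, and for every $n$, there is a known Gaussian model for which the minimax excess risk exceeds a universal constant.

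To summarize both bounds, define
$$\mathfrak R(n,d,V)=\sup_{\Sigma:\ \max_jV_j\le V}\ \inf_{\widetilde h}\ \sup\Big(\mathbb EL(\widetilde h)-L(h^\star)\Big).$$
The inner supremum is over the laws satisfying Assumptions 1 and 3 with covariance $\Sigma$.

**Corollary 3.6 (Minimax rate).** *For all $d\ge2$ and $V\ge1$,*
$$\frac1{(\log n)^{1/4}}\left(1\wedge V^{1/4}\sqrt{\frac dn}\right)\lesssim\mathfrak R(n,d,V)\lesssim\log n\left(1\wedge V^{1/4}\sqrt{\frac dn}\right).$$
*The logarithm on the left can be dropped if $V\ge1+(16+\sqrt{\log n})^2$. The same bounds hold with Assumption 5 in place of Assumption 3.*

*Proof.* See Appendix C.3. □

This optimality concerns the worst covariance with given inflation factors. We do not claim it for each individual $\Sigma$, nor for the weaker form of (6) involving $\rho$.

Finally, some restriction on the role of the label in the mechanism is necessary.

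**Proposition 3.7 (Arbitrary label-dependent masking).** *Let $d=1$, with balanced classes both distributed as $\mathcal N(0,1)$. If the masking function may depend arbitrarily on the label, every learning rule has worst-case excess risk at least $1/16$, for every $n$.*

*Proof.* See Appendix C.4. □

### 3.5 Working with an unknown covariance matrix

Suppose that $\Sigma$ is only known to vanish outside a given symmetric set of $Q$ entries containing the diagonal. Thus $Q=d$ for a diagonal matrix, and $Q=d^2$ when nothing is known. Let $B=\lambda_{\max}(\Sigma)\vee\lambda_{\min}(\Sigma)^{-1}$.

**Theorem 3.8 (Unknown covariance).** *There is a classifier $\widetilde h$, using only the data and this set of entries, such that under Assumptions 1 and 5,*
$$\sqrt{\mathbb EL(\widetilde h)}-\sqrt{L(h^\star)}\lesssim\sqrt{\frac{\mathfrak C\Lambda+Q\log(ndB)}n}.$$

*Proof.* See Appendix C.5. □

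For extreme self-masking with an unknown diagonal covariance, the excess risk is therefore $O(\sqrt{d\log(ndB)/n})$. This is the setting of the algorithm proposed in Section 3.2.6 of Reyero Lobo (2023), although our classifier is a different one.

## 4 Conclusion

Gaussian classes with known covariance can be learned at a nearly parametric rate under arbitrary unknown label-free self-masking. In the worst case, and up to logarithms, each coordinate costs as much as $\sqrt{V_j}$ parameters.

Three questions remain. The logarithmic factors in Corollary 3.6 do not match. We have no matching lower bound for the term $Q$ in Theorem 3.8. Lastly, (3) involves an exhaustive search and Gaussian integrals in up to $d$ variables, and we give no polynomial-time implementation.

## A Inequalities

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the bound $\mathbb P(|G|\ge t)\le e^{-t^2/2}$ for $G\sim\mathcal N(0,1)$ and $t\ge0$. For the divergence between Bernoulli laws, the Hellinger and chi-square comparisons give
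$$(\sqrt q-\sqrt p)^2\le\mathrm{kl}(q,p)\le\frac{(q-p)^2}{p(1-p)}. \tag{7}$$

**Lemma A.1 (Selection).** *Let $(h_\theta)$ be a fixed countable family with $\sum_\theta e^{-H(\theta)}\le1$. Then (3) has a minimizer $\widehat h$, and there is a random variable $T\ge0$ with $\mathbb ET\le2$ such that, for all $\theta$,*
$$\sqrt{L(\widehat h)}\le\sqrt{L(h_\theta)}+2\sqrt{H(\theta)/N}+2\sqrt{T/N}.$$

*Proof.* Each sublevel set of $H$ is finite, so a minimizer exists. Put $\xi_\theta=\big|\widehat L(h_\theta)^{1/2}-L(h_\theta)^{1/2}\big|$. Chernoff's binomial bound and (7) give $\mathbb P(N\xi_\theta^2>t)\le2e^{-t}$.

Let $T=\sup_\theta(N\xi_\theta^2-H(\theta))_+$. A union bound gives $\mathbb P(T>t)\le2e^{-t}$, so $\mathbb ET\le2$. For every $\theta$ we have $\xi_\theta\le\sqrt{H(\theta)/N}+\sqrt{T/N}$. Apply this to the minimizer, compare its criterion with that of $\theta$, and apply it again to $\theta$. □

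**Lemma A.2 (Assouad).** *Let $\mathbb P_\omega$, $\omega\in\{-1,1\}^{\mathcal A}$, be laws of $(Z,Y)$, with $\mathcal A$ finite. Suppose that $\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega'})\le1/(2n)$ whenever $\omega$ and $\omega'$ differ in one coordinate. Suppose also that there are disjoint sets $A_\alpha$ and positive functions $\lambda_\alpha$, not depending on $\omega$, such that $\omega_\alpha(p_1^\omega-p_{-1}^\omega)\ge\lambda_\alpha$ on $A_\alpha$. Then every learning rule has, for some $\omega$, expected excess risk at least $\frac14\sum_\alpha\int_{A_\alpha}\lambda_\alpha\,dz$.*

*Proof.* By (1), the expected excess risk under $\omega$ is at least
$$\sum_\alpha\int_{A_\alpha}\lambda_\alpha(z)\,\mathbb P_\omega^{\otimes n}\big(\widetilde h(z)\ne\omega_\alpha\big)\,dz.$$
If $\omega$ and $\omega'$ differ only at $\alpha$, the two training laws are within total variation $1/2$. The two corresponding error probabilities therefore sum to at least $1/2$. Averaging over $\omega$ concludes. □

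**Lemma A.3 (Markov's moment matching).** *Let $J$ be a compact interval, $g:J\to[0,1]$ measurable, and $K\ge1$. There is a union $U\subseteq J$ of at most $K+1$ closed intervals such that $\int_J(g-\mathbb 1_U)\,t^r\,dt=0$ for $0\le r<K$.*

*Proof.* As $\gamma$ ranges over measurable functions $J\to[0,1]$, the vectors $(\int_J\gamma\, t^r\,dt)_{0\le r\le K}$ form a convex set. This set is compact, by weak-* compactness in $L^\infty(J)$. Among its points whose first $K$ coordinates are those of $g$, choose one with the largest last coordinate, and let $\gamma$ realize it.

This point is not interior, so it has a supporting hyperplane. Hence, for some nonzero polynomial $P$ of degree at most $K$, the function $\gamma$ maximizes $\int_J\gamma P$. Since $P$ has at most $K$ zeros, $\gamma=\mathbb 1_{P>0}$ almost everywhere. Take for $U$ the closure of $J\cap\{P>0\}$. □

## B Gaussian vectors

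**Lemma B.1 (Only smoothed masks matter).** *Let $\gamma,\widetilde\gamma$ be tuples of bounded nonnegative measurable functions with $\|(\widetilde\gamma_j-\gamma_j)*\varphi_{\tau_j}\|_\infty\le\varepsilon$ for all $j$. Then, pointwise,*
$$|F_{\widetilde\gamma}-F_\gamma|\le F_{\gamma+\varepsilon}-F_\gamma,$$
*where $\gamma+\varepsilon=(\gamma_j+\varepsilon)_j$.*

*Proof.* Gaussian conditioning gives $\varphi_\Sigma(y)=f_{-j}(y_{-j})\,\varphi_{\tau_j}(y_j-u_j(y_{-j}))$, where $f_{-j}$ is the marginal density and $u_j$ is linear. For $j\in S$, integrating first in $y_j$ yields
$$F_\gamma(m,y_O)=\int f_{-j}(y_{-j})\,(\gamma_j*\varphi_{\tau_j})\big(u_j(y_{-j})\big)\prod_{i\in S\setminus\{j\}}\gamma_i(y_i)\,dy_{S\setminus\{j\}}. \tag{8}$$
So, as long as the other entries are nonnegative, $F$ is nondecreasing in the smoothed $j$-th entry.

By multilinearity,
$$F_{\widetilde\gamma}-F_\gamma=\sum_{j\in S}F_{(\widetilde\gamma_{<j},\ \widetilde\gamma_j-\gamma_j,\ \gamma_{>j})}.$$
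Smoothing preserves constants. By (8), the $j$-th term is thus at most $F_{(\widetilde\gamma_{<j},\,\varepsilon,\,\gamma_{>j})}$ in absolute value.

All entries are now nonnegative, and $\widetilde\gamma_i*\varphi_{\tau_i}\le(\gamma_i+\varepsilon)*\varphi_{\tau_i}$. Applying (8) successively to each $i\in S$ with $i<j$ bounds this term by $F_{(\gamma_{<j}+\varepsilon,\,\varepsilon,\,\gamma_{>j})}$. The sum of these bounds telescopes to $F_{\gamma+\varepsilon}-F_\gamma$. □

**Lemma B.2 (Few intervals suffice).** *Let $g:\mathbb R\to[0,1]$ be measurable and vanish outside $[-R\sigma_j,R\sigma_j]$. There is a union $U$ of $\ell\lesssim\sqrt{V_j}\,\Lambda$ closed subintervals of this range such that $\|(g-\mathbb 1_U)*\varphi_{\tau_j}\|_\infty\le1/n$.*

*Proof.* Rescale so that $\tau_j=1$, and put $v=\sqrt{V_j}$. Divide $[-Rv,Rv]$ into $\lceil v\rceil$ equal cells, each of half-length at most $R$. Apply Lemma A.3 on every cell with
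$$K=\big\lceil e^3R^2+\log(2Rvn)\big\rceil\lesssim\Lambda,$$
and let $U$ be the union of the resulting sets. It consists of at most $\lceil v\rceil(K+1)$ intervals.

Fourier inversion gives $\|\varphi^{(K)}\|_\infty\le\mathbb E|G|^K\le(K-1)!!\le\sqrt{K!}$. Fix $u\in\mathbb R$. On each cell, $t\mapsto\varphi(u-t)$ differs from its Taylor polynomial of degree $K-1$ at the midpoint by at most
$$\frac{R^K}{\sqrt{K!}}\le\Big(\frac{eR^2}K\Big)^{K/2}\le e^{-K}.$$
This polynomial integrates to zero against $g-\mathbb 1_U$ on the cell. Since $|g-\mathbb 1_U|\le1$, we obtain $|(g-\mathbb 1_U)*\varphi(u)|\le2Rve^{-K}\le1/n$. □

## C Proofs of Section 3

### C.1 Proof of Theorem 3.3

#### C.1.1 Lemmas for Theorem 3.3

Write $b_{k,m}(x_O)=a_m(x_O)\prod_{j\in O}\mathbb 1_{x_j\in I_{k,j}}$.

**Lemma C.1 (Summing over patterns).** *Under Assumption 5, fix $k$, $x$, $\varepsilon\ge0$, and numbers $0\le t_j\le g_{k,j}(x_j)$. Then*
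$$\sum_mb_{k,m}(x_O)\Big(\prod_{j\in S}(t_j+\varepsilon)-\prod_{j\in S}t_j\Big)\le(1+\varepsilon)^d-1.$$

*Proof.* For $J\subseteq[d]$, let
$$C_J(x)=\sum_{m:\,J\subseteq S}b_{k,m}(x_O)\prod_{j\in S\setminus J}g_{k,j}(x_j).$$
This function does not depend on $x_J$. Moreover,
$$C_J(x)\prod_{j\in J}g_{k,j}(x_j)=\mathbb P\big(J\subseteq\mathrm{mis}(M)\mid X=x,Y=k\big)\le1.$$
Take the supremum over $x_J$. Since $\sup g_{k,j}=1$, we get $C_J\le1$. After expanding the products, the left side of the lemma is at most $\sum_{J\ne\emptyset}\varepsilon^{|J|}C_J(x)\le(1+\varepsilon)^d-1$. □

**Lemma C.2 (The dictionary contains a good rule).** *There are universal constants $C_0\ge2$ and $C_1$ with the following property. Under Assumptions 1 and 5, if $C_0\mathfrak C\le n$, then $L_0=\min\{L(h_\theta):H(\theta)\le C_1\mathfrak C\Lambda\}$ satisfies*
$$\mathbb EL_0\le L(h^\star)+\frac{21d}n.$$

*Proof.* Since $\mathfrak C\ge d$, we have $2d\le n$. Let $\mathcal E$ be the event that $|X_{i,j}-\mu_{Y_i,j}|\le R\sigma_j$ for all $i\le N$ and all $j$. Then $\mathbb P(\mathcal E^c)\le Nd/n^2\le d/n$. Also, $\widehat I_{k,j}\subseteq I_{k,j}$ almost surely, because $I_{k,j}$ is convex.

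Condition on the first $N$ observations and work on $\mathcal E$. Fix a class $k$. The conditional density of $Z$ is
$$f_k=b_{k,m}(x_O)\int\varphi_\Sigma(x-\mu_k)\prod_{j\in S}g_{k,j}(x_j)\,dx_S.$$
We modify it in four steps and measure each change in $L^1(dz)$.

*(a) Intervals.* Replace $b_{k,m}$ by $\widehat b_{k,m}=a_m\prod_{j\in O}\mathbb 1_{x_j\in\widehat I_{k,j}}\le b_{k,m}$. The change equals
$$\Delta_k=\mathbb P\big(\exists j\in\mathrm{obs}(M):X_j\notin\widehat I_{k,j}\,\big|\,Y=k\big),$$
where the probability is over the test point. For all $x$ we still have
$$\sum_m\widehat b_{k,m}(x_O)\prod_{j\in S}g_{k,j}(x_j)\le1. \tag{9}$$

*(b) Means.* If $\widehat I_{k,j}\ne\emptyset$, then $|\mu_{k,j}-c_{k,j}|\le R\sigma_j$. Choose $\nu_{k,j}\in c_{k,j}+\mathcal T_j$ within $\tau_j/n^2$ of $\mu_{k,j}$, and set $\nu'_j=\nu_{k,j}$. If $\widehat I_{k,j}=\emptyset$, set $\nu_{k,j}=0$ and $\nu'_j=\mu_{k,j}$.

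Replace $\mu_k$ by $\nu'$. By (9) and Pinsker's inequality, the change is at most
$$\|\Sigma^{-1/2}(\mu_k-\nu')\|_2\le\sum_j\frac{|\mu_{k,j}-\nu_j'|}{\tau_j}\le\frac d{n^2}.$$

*(c) Tails.* Let $\gamma'_j(y)=g_{k,j}(\nu'_j+y)\mathbb 1_{|y|\le R\sigma_j}$, and replace $g_{k,j}(x_j)$ by $\gamma'_j(x_j-\nu'_j)$. By (9) and the Gaussian tail bound, the change is at most $d/n^2$. The resulting function is $\widehat b_{k,m}F_{\gamma'}(m,x_O-\nu'_O)$, and its integral is at most $1$.

*(d) Masks.* If $r_j<\infty$, then $\gamma_j'$ is almost everywhere the indicator of a union of at most $1+r_j$ intervals. Use either this representation or Lemma B.2, whichever has fewer intervals. For a suitable universal $C_0$, this gives a union of
$$\ell_{k,j}\le C_0\Big[(1+r_j)\wedge\big(\sqrt{V_j}\,\Lambda\big)\Big]\le n$$
intervals, with smoothed error at most $1/n$. An empty union is represented by the interval $\{0\}$.

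Round the endpoints toward zero to $\mathcal T_j$, and call the new indicator $\gamma_{k,j}$. Rounding changes the indicator by at most $2\ell_{k,j}\tau_j/n^2$ in $L^1(\mathbb R)$. It therefore changes the convolution with $\varphi_{\tau_j}$ by at most $\ell_{k,j}/n^2\le1/n$, and
$$\|(\gamma_{k,j}-\gamma'_j)*\varphi_{\tau_j}\|_\infty\le\frac2n.$$

Replace $\gamma'$ by $\gamma_k$, and call the result $\widetilde f_k$. By Lemma B.1, the change is at most
$$\int\varphi_\Sigma(x-\nu')\sum_m\widehat b_{k,m}(x_O)\Big(\prod_{j\in S}\big(\gamma'_j(x_j-\nu_j')+\tfrac2n\big)-\prod_{j\in S}\gamma'_j(x_j-\nu_j')\Big)dx.$$
Lemma C.1 bounds this by $(1+2/n)^d-1\le4d/n$.

*Conclusion.* The four steps give $\|f_k-\widetilde f_k\|_1\le\Delta_k+6d/n$ and $\|\widetilde f_k\|_1\le3$. Choose $w_1$ within $1/n$ of $\pi_1$. This completes a parameter $\theta$. Since $\log|\mathcal T_j|\lesssim\Lambda$, it satisfies $H(\theta)\le C_1\mathfrak C\Lambda$ for a universal $C_1\ge1$.

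Wherever $\widehat b_{k,m}\ne0$, every $\widehat I_{k,j}$ with $j\in O$ is nonempty, so $\nu'_O=\nu_{k,O}$. Hence $w_k\widetilde f_k=a_m\zeta^\theta_k$.

On $\{h_\theta\ne h^\star\}$, the product of $p_1-p_{-1}$ and $a_m(\zeta_1^\theta-\zeta_{-1}^\theta)$ is nonpositive. Identity (1) then gives
$$L(h_\theta)-L(h^\star)\le\sum_k\|\pi_kf_k-w_k\widetilde f_k\|_1\le\sum_k\pi_k\Delta_k+\frac{12d}n.$$

It remains to bound the unconditional expectation of $\sum_k\pi_k\Delta_k$. Fix $(k,j)$, and consider the first $N$ observations together with the test point. Among those with label $k$ and coordinate $j$ observed, at most two have a value outside the convex hull of the others. By exchangeability, the test point is one of them with probability at most $2/(N+1)$. Summing over $(k,j)$ gives
$$\mathbb E\sum_k\pi_k\Delta_k\le\frac{4d}{N+1}\le\frac{8d}n.$$
Adding $12d/n$ and $\mathbb P(\mathcal E^c)$ proves the lemma. □

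#### C.1.2 End of the proof

For each $(k,j)$, there are at most $|\mathcal T_j|^{1+2\ell}$ choices of a center and $\ell$ intervals. Since $|\mathcal T_j|\ge2$,
$$\sum_{\ell\ge1}|\mathcal T_j|^{1+2\ell-4\ell}\le\sum_{\ell\ge1}2^{-\ell}=1.$$
Thus $\sum_\theta e^{-H(\theta)}\le1$, including the weight $1/2$ of $\widehat h_0$. Lemma A.1 applies conditionally on the first $N$ observations.

If $C_0\mathfrak C>n$, then (4) is trivial. Otherwise, Lemma A.1, Minkowski's inequality and Lemma C.2 give
$$\sqrt{\mathbb EL(\widehat h)}\le\sqrt{L(h^\star)+\frac{21d}n}+2\sqrt{\frac{C_1\mathfrak C\Lambda}N}+2\sqrt{\frac2N}.$$
This implies (4), because $N\ge n/3$ and $\mathfrak C\Lambda\ge d$.

If $D\log^2n>n$, both (5) and (6) are trivial. Otherwise $\Lambda\le2\log n$, so $\mathfrak C\Lambda\le4D\log^2n$. Moving $\sqrt{L(h^\star)}$ to the right of (4) and squaring gives (5), and then (6).

Finally, Lemma A.1 applied to $\widehat h_0$ gives $(\mathbb EL(\widehat h))^{1/2}-(\mathbb EL(\widehat h_0))^{1/2}\lesssim n^{-1/2}$. Both risks are at most $1$, so the last claim follows. □

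### C.2 Proof of Theorem 3.5

**The Gaussian model.** Let $W=\sum_js_j^2$ and $\bar D=\sum_js_j$. Give class $k$ probability $1/2$ and density
$$\frac1\kappa\,\varphi\Big(\sum_jx_j-k\Big)\prod_j\varphi_{s_j}(x_j),\qquad \kappa=\varphi_{\sqrt{1+W}}(1)\le(2\pi W)^{-1/2}.$$
Both classes are Gaussian, with $\Sigma^{-1}=\operatorname{diag}(s_j^{-2})+\mathbf 1\mathbf 1^\top$. The Sherman–Morrison formula gives
$$\Sigma_{jj}=s_j^2\Big(1-\frac{s_j^2}{1+W}\Big)\in\big[s_j^2/2,\ s_j^2\big].$$
Hence $s_j^2/2\le V_j\le s_j^2+1$ and $D\le2\bar D$.

**The mechanisms.** Set
$$\varepsilon=\frac12\wedge\sqrt{\frac{\bar D}{32n}},\qquad b=\frac{\varphi(2)}{2\bar D}.$$
Since $\bar D\ge32$, we have $\varepsilon\ge1/(2\sqrt n)$. Let $\mathcal A=\{(j,l):j\in[d],\ 1\le l\le\lfloor s_j/8\rfloor\}$, so that $|\mathcal A|\ge\bar D/16$. For $\omega\in\{-1,1\}^{\mathcal A}$, define
$$\psi_j=\mathbb 1_{[-2s_j,2s_j]}+\varepsilon\sum_l\omega_{j,l}\mathbb 1_{[8l,8l+1]},\qquad q_j=\frac{b\,\psi_j}{\varphi_{s_j}}.$$
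On $[-2s_j,2s_j]$ we have $\varphi_{s_j}\ge\varphi(2)/s_j$, so $0\le q_j\le3s_j/(4\bar D)$. Therefore $\sum_jq_j(x_j)\le3/4$ for all $x$. This bounds the expected number of missing entries, and it gives $\prod_{i\ne j}(1-q_i(x_i))\ge1/4$.

**Divergence between neighbors.** Flipping $\omega_{j,l}$ changes only the conditional law of $M_j$, and only when $X_j\in[8l,8l+1]$. This event has probability at most $(2\pi\Sigma_{jj})^{-1/2}\le1/s_j$. On it, (7) bounds the Bernoulli divergence by
$$\frac{(2b\varepsilon/\varphi_{s_j})^2}{\big(b/(2\varphi_{s_j})\big)\cdot\frac14}=\frac{32b\varepsilon^2}{\varphi_{s_j}}\le\frac{16\varepsilon^2s_j}{\bar D}.$$
The divergence between the laws of $(X,M,Y)$ is thus at most $16\varepsilon^2/\bar D\le1/(2n)$. By data processing, the same bound holds for $(Z,Y)$.

**The Bayes rule.** Consider the pattern where only coordinate $j$ is missing. Put $u=-\sum_{i\ne j}x_i$ and $\chi(y)=\varphi(y-1)-\varphi(y+1)$. On this pattern,
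$$p_1-p_{-1}=\frac b{2\kappa}\prod_{i\ne j}\Big[\varphi_{s_i}(x_i)\big(1-q_i(x_i)\big)\Big]\int\psi_j(t)\,\chi(t-u)\,dt. \tag{10}$$
The function $\chi$ is odd, and $\int_{|y|\ge a}|\chi|\le2e^{-(a-1)^2/2}$ for $a\ge1$.

Let $A_{j,l}$ be the set of observations with this pattern and with $u\in[8l-2,8l-1]$. These sets are disjoint, and $0\le u\le s_j$ on $A_{j,l}$. There, the integral in (10) splits into three parts.

- On $[8l,8l+1]$ we have $t-u\in[1,3]$, so $\chi(t-u)\ge\varphi(2)(1-e^{-2})>0.04$. This perturbation contributes a term of sign $\omega_{j,l}$ and size at least $0.04\,\varepsilon$.
- On the other perturbed intervals, $|t-u|\ge5$. Together they contribute at most $2e^{-8}\varepsilon<0.01\,\varepsilon$ in absolute value.
- Since $\int\chi=0$, the indicator of $[-2s_j,2s_j]$ contributes in absolute value at most $\int_{|y|\ge s_j}|\chi|\le2e^{-225/2}n^{-1/2}<0.01\,\varepsilon$.

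It follows that, on $A_{j,l}$,
$$\omega_{j,l}(p_1-p_{-1})\ge\lambda_{j,l}:=\frac{b\varepsilon}{400\kappa}\prod_{i\ne j}\varphi_{s_i}(x_i).$$

Under the product density $\prod_{i\ne j}\varphi_{s_i}$, the variable $u$ is centered Gaussian with variance $W-s_j^2\in[s_j^2,W]$. Its density on $[0,s_j]$ is therefore at least $e^{-1/2}(2\pi W)^{-1/2}\ge e^{-1/2}\kappa$. Hence $\int_{A_{j,l}}\lambda_{j,l}\,dz\gtrsim b\varepsilon$.

Lemma A.2 now gives an excess risk $\gtrsim|\mathcal A|\,b\varepsilon\gtrsim\varepsilon\gtrsim1\wedge\sqrt{D/n}$. □

### C.3 Proof of Corollary 3.6

Under either assumption, the upper bound follows from (6), from $D\le d\sqrt V$, and from the fact that risks are at most $1$. By Example 3.1, it suffices to prove the lower bound under Assumption 3.

If $V\ge1+(16+\sqrt{\log n})^2$, apply Theorem 3.5 with every $s_j=\sqrt{V-1}$. Then $V_j\le V$ and $D\ge d\sqrt V/2$, which gives the lower bound without a logarithm.

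Otherwise $V\lesssim\log n$, and it is enough to prove the classical bound $\mathfrak R\gtrsim1\wedge\sqrt{d/n}$. Take balanced classes, identity covariance, $q_j\equiv1-1/d$, and $\mu_k=k\varepsilon\omega$, where $\omega\in\{-1,1\}^d$ and $\varepsilon=\frac12(1\wedge\sqrt{d/n})$. Neighboring laws of $(Z,Y)$ have divergence $2\varepsilon^2/d\le1/(2n)$.

Let $A_j$ be the set where only coordinate $j$ is observed and $x_j\in[1,2]$. This pattern has probability at least $1/(ed)$, so on $A_j$,
$$\omega_j(p_1-p_{-1})\ge\frac{\varphi(2)(1-e^{-2\varepsilon})}{2ed}\gtrsim\frac\varepsilon d.$$
Lemma A.2 gives a lower bound of order $\varepsilon$. □

### C.4 Proof of Proposition 3.7

Partition $\mathbb R$ into $2n$ intervals of equal standard Gaussian mass. On interval $\alpha$, set
$$\mathbb P(M=0\mid X=x,Y=k)=\frac12+\frac{k\omega_\alpha}4.$$
Neighboring laws have divergence at most $\mathrm{kl}(\frac34,\frac14)/(2n)\le1/(2n)$. For an observed $x$ in interval $\alpha$, we have $\omega_\alpha(p_1-p_{-1})=\varphi(x)/4$. Lemma A.2 gives the bound $1/16$. □

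### C.5 Proof of Theorem 3.8

For an integer $t\ge1$, let $\mathcal S_t$ be the set of positive definite matrices with the prescribed zeros and with entries in $2^{-t}\mathbb Z\cap[-2^t,2^t]$. Then $|\mathcal S_t|\le2^{4tQ}$.

For each $t$ and each matrix in $\mathcal S_t$, build the dictionary of Section 3.3 with a constant reference classifier, and add $5tQ\log2$ to its code lengths. The union of these dictionaries has total weight at most $\sum_t2^{-tQ}\le1$. Let $\widetilde h$ minimize (3) over this union.

Take $t=\lceil\log_2(2dBn^2)\rceil$. Round the entries of $\Sigma$ toward zero to $2^{-t}\mathbb Z$, and call the result $\Sigma'$. The matrix $E=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-\mathrm{Id}$ satisfies
$$\|E\|_F\le Bd\,2^{-t}\le\frac1{2n^2}.$$
Thus $\frac12\Sigma\preceq\Sigma'\preceq\frac32\Sigma$ and $\Sigma'\in\mathcal S_t$. The inflation factors of $\Sigma'$ are at most $3V_j$, so its value of $\mathfrak C\Lambda$ is at most a constant times that of $\Sigma$.

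Let $\mathbb P'$ be the model with covariance $\Sigma'$ and with the true proportions, means and mechanism. It satisfies Assumptions 1 and 5. The argument of Appendix C.1, applied to the dictionary indexed by $(t,\Sigma')$, proves the claimed bound under $\mathbb P'$. Indeed, the only change is the additional code length $5tQ\log 2\lesssim Q\log(ndB)$.

For one observation,
$$\mathrm{KL}(\mathbb P',\mathbb P)\le\tfrac12\big(\operatorname{tr}E-\log\det(\mathrm{Id}+E)\big)\le\tfrac12\|E\|_F^2,$$
so the total variation distance is at most $n^{-2}$. The two Bayes risks therefore differ by at most $n^{-2}$, and the two expected risks of $\widetilde h$ differ by at most $(n+1)/n^2$. Since $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, returning to $\mathbb P$ costs $O(n^{-1/2})$, which the bound absorbs. □
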